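# Bidding in Repeated Multi-Commodity Auctions with Adversarial Prices: The Minimax Regret and Its Leading Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bidder divides a budget $B$ among bids for $K$ goods in each of $T$ auctions. For i.i.d. prices and a Lipschitz expected payoff, Baltaoglu, Tong, and Zhao obtained regret $O(\sqrt{T\log T})$ and left the adversarial case open. We let the price distribution depend on the past, and show that the minimax regret is asymptotic to $D\sqrt{\frac12KT\log A}$, where $D$ is the range of the payoff in one period. If the conditional expected payoff is Lipschitz, then $A=\sqrt T$. If the clearing prices have conditional densities at most $M$, then $A=MB$. If the clearing prices have fixed unknown laws and the spot prices are adversarial, then $A=K$. The limit is taken first in $T$ and, in the last two cases, then in $A$. One polynomial-time policy attains all three bounds without knowing which condition holds. We also determine the minimax regret up to a universal factor at finite horizons.

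## 1 Introduction

We study the repeated uniform-price auction of Baltaoglu, Tong, and Zhao [1]. In period $t$, a bidder submits a vector $x_t$ of bids for $K$ goods, whose sum may not exceed $B$. The market then reveals a *clearing price* $\lambda_{t,k}>0$ and a *spot price* $\pi_{t,k}\in\mathbb R$ for every good $k$. The bidder earns the spread $\pi_{t,k}-\lambda_{t,k}$ on each good with $x_{t,k}\ge\lambda_{t,k}$. A policy is judged by its regret against the best fixed bid vector.

The main theorem of [1] concerns a policy called DPDS. It assumes that prices are i.i.d. over time, that payoffs lie in an interval of length $D$, and that the expected payoff is $L$-Lipschitz in the $p$-norm. With the best tuning stated there, the regret is at most

$$2\sqrt{3K+1}\,D\sqrt{T\log T}+O\big(LK^{1/p}B\sqrt T\big).\tag{1}$$

The accompanying lower bound is $\Omega(\sqrt T)$, for one good. We remove the i.i.d. assumption and find the logarithmic factor and the leading constant that belong in (1).

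### 1.1 Motivating applications

The model comes from virtual trading in electricity markets [1, 2]. A good is a location and an hour, and the clearing and spot prices are its day-ahead and real-time prices. These prices follow the weather, fuel costs, and outages, so one day is not an independent copy of another. It is more plausible that tomorrow's clearing price cannot be predicted exactly from the past. A bound on its conditional density expresses this, and allows any dependence among goods.

### 1.2 Main results and related work

We propose a policy called dynamic programming on nested sets (DPNS). Theorem 1 gives the leading terms below, and Theorem 2 shows that no policy improves them.

| Condition on prices, given the past | Leading term of the minimax regret |
|---|---|
| (L) Lipschitz expected payoff | $\frac12D\sqrt{KT\log T}$ |
| (S) Clearing price densities at most $M$, with $MB$ large | $D\sqrt{\frac12KT\log(MB)}$ |
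| (I) Fixed clearing price laws, with $K$ large | $D\sqrt{\frac12KT\log K}$ |

The setting of [1] satisfies both (L) and (I). The first row extends (1) to adversarial prices and divides its leading constant by more than $4\sqrt3$. The third row removes the factor $\sqrt{\log T}$ and the Lipschitz assumption, while allowing adversarial spot prices. Theorem 3 gives the order of the regret in all parameters, including the transition between the first two rows.

The closest adversarial result is due to Weed, Perchet, and Rigollet [3]. For one good with partial feedback, they obtain regret $4\sqrt{T\log(1/\Delta)}$, where $\Delta$ is the width of an interval of optimal bids. They also prove a lower bound of that order by a bisection construction. Their model has no budget to couple goods. The algorithms of [4, 5] handle many goods, but use an optimization oracle and finite sets of prices or bids.

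Condition (S) is a smoothed adversary in the sense of [6]. The bounds for smoothed piecewise constant or piecewise Lipschitz payoffs in [7, 8] are $\sqrt T$ up to logarithmic factors. For classes of VC dimension $d$ and smoothness $\sigma$, Haghtalab, Roughgarden, and Shetty [9] give an upper bound with main term $\tilde O(\sqrt{Td\log(T/d\sigma)})$ and a lower bound $\Omega(\sqrt{Td\log(1/d\sigma)})$. Condition (I) is a version of the hybrid setting of Lazaric and Munos [10], who obtain $O(\sqrt{T\log T})$ for classification. Oracle-efficient methods for hybrid and smoothed learning appear in [11, 12, 13]. In those prediction problems the adversary chooses one label per period. Here it chooses $K$ spreads, and this choice produces the factor $\sqrt{\log K}$.

The upper bound in the first row, taken alone, follows from exponential weights on a grid [14], which can be run by dynamic programming [15]. The new part of that row is the lower bound. The classical sharp lower bound for experts [14] uses independent payoffs for different experts, so it does not apply to bids.

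Our policy combines several known ideas: algorithmic chaining [16], multilevel entropies [17], entropies of marginals [18] and of sequential choices [19], and self-confident tuning [20]. It is computed by the Frank–Wolfe method [21] and the knapsack recursion over values [22]. The main difficulty is to keep the optimal constant in polynomial time when the budget couples the goods at every scale. Our lower bounds use Horstein's probabilistic bisection [23] as a price process.

## 2 Problem formulation

Let $\mathcal F=\{x\in\mathbb R^K:x\ge0,\ \|x\|_1\le B\}$ and $w_t=\pi_t-\lambda_t$. The payoff of bid $x$ in period $t$ is

$$g_t(x)=\sum_{k=1}^Kw_{t,k}\mathbf 1\{x_k\ge\lambda_{t,k}\}.$$

We assume throughout that $\max_{\mathcal F}g_t-\min_{\mathcal F}g_t\le D$. Payoffs in a fixed interval $[l,u]$, as in [1], satisfy this with $D=u-l$. Comparing the part of $x$ placed on positive spreads with the part placed on negative spreads gives

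$$\sum_k|w_{t,k}|\mathbf 1\{x_k\ge\lambda_{t,k}\}\le D\qquad\text{for all }x\in\mathcal F.\tag{2}$$

### 2.1 Price models and regret

Let $I_{t-1}$ be the history of prices and bids before period $t$. The market chooses the law of $(\lambda_t,\pi_t)$ as a function of $I_{t-1}$, and the policy chooses the law of $x_t$. The two draws are independent given $I_{t-1}$. We consider three conditions, each imposed in every period.

- **(L)** The function $r_t(x)=\mathbb E(g_t(x)\mid I_{t-1})$ is $L$-Lipschitz on $\mathcal F$ in the $p$-norm.
- **(S)** Given $I_{t-1}$, each $\lambda_{t,k}$ falls in any interval $(a,a']\subseteq(0,B]$ with probability at most $M(a'-a)$.
- **(I)** Given $I_{t-1}$, each $\lambda_{t,k}$ has a fixed unknown law $\nu_k$, which may have atoms.

The regret is

$$\mathcal R_T=\sup_{x\in\mathcal F}\ \mathbb E\sum_{t=1}^T\big(g_t(x)-g_t(x_t)\big).\tag{3}$$

For i.i.d. prices this is the regret of [1]. It never exceeds $DT$. We write $\mathcal R_T^*$ for the infimum over policies of the supremum of (3) over markets satisfying the stated conditions.

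The bidder knows $K$, $B$, $D$, and $T\ge2$. Logarithms are natural, and $C$ is a universal constant that may change from line to line.

## 3 Online learning approach to adversarial prices

We split a bid into a coarse part and a sequence of corrections, and regularize each part separately. Under (S) or (I), a fine correction rarely changes which goods are cleared. It therefore needs little regularization, and a single coarse level accounts for almost all of the regret.

### 3.1 Regularized payoff function and its optimization

For each good, fix finite sets $\{0\}=\mathcal D_{k,0}\subseteq\mathcal D_{k,1}\subseteq\dots\subseteq\mathcal D_{k,J}\subset[0,B]$. Let $x^{(j)}$ be $x$ with each $x_k$ rounded down to $\mathcal D_{k,j}$, and let $\mathcal X=\mathcal F\cap\prod_k\mathcal D_{k,J}$. For $x\in\mathcal X$,

$$g_t(x)=\sum_{j=1}^Jd_{t,j}(x^{(j)}),\qquad d_{t,j}(y)=\sum_kw_{t,k}\mathbf 1\{y_k^{(j-1)}<\lambda_{t,k}\le y_k\}.\tag{4}$$

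Each level has a *state* $b_k(y)$. If all the sets $\mathcal D_{k,1}$ equal one equally spaced set, level 1 may be declared *coupled*, and then $b_k(y)=y_1+\dots+y_{k-1}$. Every other level is *uncoupled* and has $b_k(y)=0$.

For a distribution $Q$ on $\mathcal X$, define a distribution on $\prod_k\mathcal D_{k,j}$ by

$$Q^j(y)=\prod_{k=1}^KQ\big(x_k^{(j)}=y_k\ \big|\ b_k(x^{(j)})=b_k(y)\big).$$

Since $b_{k+1}$ is a function of $(b_k,y_k)$, induction on $k$ shows that the pair $(b_k(y),y_k)$ has the same law under $Q^j$ as $(b_k(x^{(j)}),x_k^{(j)})$ has under $Q$. On an uncoupled level, $Q^j$ is a product distribution. On a coupled level, it is supported on $\mathcal F$.

Let $H_j\ge1$ be an upper bound on the entropy $\operatorname{Ent}(Q^j)$, valid for all $Q$. Given temperatures $\beta_{t,j}>0$, the regularized payoff is

$$F_t(Q)=\sum_{i<t}\mathbb E_Qg_i+\sum_j\beta_{t,j}\big(\operatorname{Ent}(Q^j)-H_j\big).$$

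Let $\bar Q$ be uniform on the bids in $\mathcal X$ with at most two nonzero entries. We optimize over the set $\mathcal Q$ of all mixtures $(1-1/T)Q+\bar Q/T$. For $x\in\mathcal X$, let $Q_x$ be the mixture obtained from the point mass at $x$.

Every pair $(b_k,y_k)$ produced by a bid in $\mathcal X$ is produced by one with at most two nonzero entries. Hence every such pair has probability at least $\omega=1/(TK^2G^2)$ under each $Q\in\mathcal Q$, where $G=\max_k|\mathcal D_{k,J}|$.

For $Q\in\mathcal Q$, define the *score*

$$\phi_{t,Q}(x)=\sum_{i<t}g_i(x)-\sum_j\beta_{t,j}\big(\log Q^j(x^{(j)})+H_j\big).$$

The function $\log Q^j(y)$ is a sum of functions of the pairs $(b_k,y_k)$. The equality of their laws therefore gives, for every $P\in\mathcal Q$,

$$F_t(P)=\mathbb E_P\phi_{t,Q}-\sum_j\beta_{t,j}\operatorname{KL}(P^j\|Q^j).\tag{5}$$

In period $t$, a *learner* proposes a distribution $Q_t\in\mathcal Q$ with

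$$\max_{P\in\mathcal Q}\mathbb E_P\phi_{t,Q_t}\le F_t(Q_t)+2D/T.\tag{6}$$

Appendix A computes one in polynomial time.

### 3.2 Dynamic programming on nested sets (DPNS) policy

After period $t$, a learner records

$$s_{t,j}=\sum_kw_{t,k}^2\,Q_t\big(x_k^{(j-1)}<\lambda_{t,k}\le x_k^{(j)}\big),\qquad S_{t,j}=\sum_{i\le t}s_{i,j}.$$

By (2), $s_{t,j}\le D^2$. Each level uses one of three temperature rules.

- **(T1)** The default is an uncoupled level with $\beta_{t,j}=\sqrt{D^2+S_{t-1,j}/H_j}$.
- **(T2)** A coupled level uses $\beta_{t,1}=D\sqrt{T/(8H_1)}$.
- **(T3)** Suppose that $\mathcal D_{k,j}\setminus\mathcal D_{k,j-1}\subset[0,B/m]$ for all $k$ and some positive integer $m$. Then an uncoupled level $j$ may use $\beta_{t,j}=D+D\sqrt{(1/8+1/m)T/H_j}$.

**The uniform learner $U(N,\alpha)$.** Let $2\le N\le\alpha$ be powers of two. Put $N_j=\min\{N^{2^{j-1}},\alpha\}$, and let $J$ be the first index with $N_J=\alpha$. The set $\mathcal D_{k,j}$ consists of the multiples of $B/(KN_j)$ in $[0,B]$, and $H_j=K+K\log(1+N_j)$. Level 1 is coupled.

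**The sample learner.** Put

$$n_0=\lceil\sqrt{KT}\rceil,\qquad m=\lceil\sqrt K\rceil,\qquad N=\lceil(K+16)\log^2(K+16)\rceil.$$

This learner proposes the zero bid in the first $n_0$ periods, and records their spreads as zero. For $j\ge2$, put $N_j=\min\{N^{2^{j-2}},n_0\}$, and let $J$ be the first such index with $N_J=n_0$. Set

$$\mathcal D_{k,j}=\{0\}\cup\{\lambda_{t,k}:t\le N_j,\ \lambda_{t,k}\le B\},\qquad H_j=K\log(1+N_j).$$

The set $\mathcal D_{k,1}$ consists of zero and the points of $\mathcal D_{k,2}$ above $B/m$, and $H_1=K+m\log N$. Level 2 uses (T3).

**The policy.** Let $\alpha_0$ and $\alpha_1$ be the least powers of two that are at least $\sqrt T$ and $T$, respectively. DPNS runs the following learners on the observed prices:

- $U(\alpha_0,\alpha_0)$, with initial weight $1/3$;
- the sample learner, with initial weight $1/3$;
- $U(2^i,\alpha_1)$ for $1\le i\le\log_2\alpha_1$, with initial weight $1/(3i(i+1))$.

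In each period, DPNS picks a learner with probability proportional to its weight and draws $x_t$ from that learner's proposal. It then multiplies each learner's weight by $\exp(\mathbb E_{Q_t}g_t/(D\sqrt T))$, where $Q_t$ is the learner's own proposal.

### 3.3 Regret of DPNS policy

**Theorem 1.** *DPNS uses a number of operations on real numbers that is polynomial in $K$ and $T$. Under (L),*

$$\mathcal R_T\le\tfrac12D\sqrt{KT\log T}+CD\sqrt{KT}+LK^{1/p-1}B\sqrt T.\tag{7}$$

*Under (S) with $A=16+MB\le\sqrt T$, and under (I) with $A=16+K$,*

$$\mathcal R_T\le D\sqrt{\tfrac12KT\log A}+CD\big(\sqrt{KT}+\sqrt T\log\log A+K\log T\big).\tag{8}$$

*Under (S), the bound (8) also holds with the supremum in (3) inside the expectation.*

The last statement compares DPNS with the best bid in hindsight over the continuous feasible set. This is the benchmark of the open problem in [1]. Some condition on prices is necessary, since letting $L$ and $M$ grow in Theorem 3 gives linear regret.

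The proof charges a separate cost to each level. For the uniform learner, coupling keeps $Q_t^1$ on feasible bids, so Hoeffding's lemma gives the optimal constant. The sample learner cannot track the budget in this way, because sums of observed prices may take exponentially many values. It instead treats large bids separately. A feasible bid has few large entries, so they carry little entropy. Among the remaining entries, any $m$ goods can be cleared together, and this recovers Hoeffding's constant up to $O(1/m)$.

### 3.4 Lower bounds for arbitrary policies

**Theorem 2.** *Fix $\eta\in(0,1)$. Under (L), with the other parameters fixed and $T$ large enough,*

$$\mathcal R_T^*\ge(1-\eta)\,\tfrac12D\sqrt{KT\log T}.$$

*Moreover, there is an $A_0$, depending only on $\eta$, with the following property. Under (S) with $A=16+MB\ge A_0$, and under (I) with $A=16+K\ge A_0$, all large enough $T$ satisfy*

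$$\mathcal R_T^*\ge(1-\eta)\,D\sqrt{\tfrac12KT\log A}.$$

*This remains true if (L) is imposed as well.*

In the proof, the market hides a good bid and places the clearing price just above its posterior median. The spread then has mean zero for the bidder, while the hidden bid profits until the posterior concentrates.

The same construction gives the order of the regret at finite horizons. Below, an infinite value of $L$ or $M$ means that the corresponding condition is absent.

**Theorem 3.** *Impose (L) and (S) with $L,M\in(0,\infty]$, not both infinite. Put*

$$\ell=\min\{LK^{1/p-1}B/D,\ MB\},\qquad\Lambda=\log\big(1+\min\{MB,\ \ell^2T/K\}\big).$$

*If $p=1$, or if $T\ge K/\ell^2$, then*

$$\tfrac1{260}D\min\{T,\sqrt{KT\Lambda}\}\le\mathcal R_T^*\le CD\min\{T,\sqrt{KT\Lambda}\}.\tag{9}$$

*Under (I) alone, (9) holds for all $K$ and $T$ with $\Lambda=\log(2K)$.*

The constants in the lower bounds refer to the per-period range $D$. If payoffs must lie in the fixed interval $[-D/2,D/2]$, the same lower bounds hold with $D/2$ in place of $D$.

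## 4 Conclusion

The rate $\sqrt{T\log T}$ of [1] is the minimax rate when the Lipschitz assumption is kept and independence is dropped. When the clearing prices have bounded densities or fixed laws, $\log T$ is replaced by $\log(MB)$ or $\log K$. One policy attains the optimal leading constant in all three cases.

DPNS needs to know $T$ and $D$, and its running time has a much higher degree than that of DPDS. We have not tested it on market data. Finding a faster implementation remains open.

## A Pseudo-code and running time

We count arithmetic operations, comparisons, rounding, $\exp$, $\log$, and random draws at unit cost. Put $\varepsilon=D/T$, $\Gamma=D+(K/\omega)\sum_j\beta_{t,j}$, and $\gamma=\varepsilon/(2\Gamma)$. A learner computes $Q_t$ as follows.

1. Set $Q=\bar Q$.
2. Find $x\in\mathcal X$ with $\phi_{t,Q}(x)\ge\max_{\mathcal X}\phi_{t,Q}-\varepsilon$.
3. If $\mathbb E_{Q_x}\phi_{t,Q}\le F_t(Q)+\varepsilon$, return $Q$.
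4. Replace $Q$ by $(1-\gamma)Q+\gamma Q_x$ and go to step 2.

The returned distribution satisfies (6), because $Q_x$ maximizes $\mathbb E_P\phi_{t,Q}$ over $P\in\mathcal Q$ to within $\varepsilon$.

*Step 2.* Up to a constant, $\phi_{t,Q}(x)=\sum_kc_k(b_k(x^{(1)}),x_k)$, where $|c_k|\le DT+\log(1/\omega)\sum_j\beta_{t,j}$. Round each $c_k$ down to a multiple $\tilde c_k$ of $\varepsilon/K$. Let $V_k(b,v)$ be the least cost of a feasible bid on goods $1,\dots,k$ that has next state $b$ and rounded score $v$.

Start from $V_0(0,0)=0$, with all other entries infinite. From an entry $(b,v)$, each $a\in\mathcal D_{k,J}$ with $V_{k-1}(b,v)+a\le B$ offers the cost $V_{k-1}(b,v)+a$ to the entry $(b',v+\tilde c_k(b,a))$. Here $b'=b+a^{(1)}$ if level 1 is coupled, and $b'=0$ otherwise. Each entry keeps its least offer. Backtracking from a finite entry of $V_K$ with the largest $v$ gives the required bid.

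*Number of iterations.* Let $P$ be the distribution produced by step 4. By the chain rule, $\operatorname{KL}(P^j\|Q^j)$ is at most the sum over $k$ of the divergences between the laws of $(b_k,y_k)$. Each is at most the corresponding $\chi^2$ divergence, which is at most $\gamma^2/\omega$. Thus (5) gives

$$F_t(P)-F_t(Q)\ge\gamma\varepsilon-\Gamma\gamma^2=\varepsilon^2/(4\Gamma).$$

The range of $F_t$ is at most $DT+\sum_j\beta_{t,j}H_j$. For every learner in DPNS, the quantities $G$, $J$, $H_j$, and $\beta_{t,j}/D$ are polynomially bounded in $K$ and $T$. So are the table sizes and the number of iterations. Each iteration adds at most one bid to the support of $Q$, so $Q$ can be stored and sampled as a list. There are $O(\log T)$ learners, which proves the running time claim.

## B Proof of Theorem 1

We first bound the regret of one learner on an arbitrary price sequence.

**Lemma 1.** *We have*

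$$\max_{x\in\mathcal X}\sum_{t=1}^T\big(g_t(x)-\mathbb E_{Q_t}g_t\big)\le3D+\sum_jR_j,$$

*where*

$$R_j=\begin{cases}DH_j+3\sqrt{H_jS_{T,j}}&\text{under (T1)},\\ D\sqrt{TH_j/2}&\text{under (T2)},\\ DH_j+D\sqrt{(1/2+4/m)TH_j}&\text{under (T3)}.\end{cases}$$

*Proof.* Define

$$\delta_{t,j}=\beta_{t,j}\log\mathbb E_{Q_t^j}e^{d_{t,j}/\beta_{t,j}}-\mathbb E_{Q_t^j}d_{t,j}.$$

Temperatures do not decrease and $\operatorname{Ent}(P^j)\le H_j$, so $F_{t+1}(P)\le F_t(P)+\mathbb E_Pg_t$. Since $d_{t,j}$ is additive over goods, (4) gives $\mathbb E_Pg_t=\sum_j\mathbb E_{P^j}d_{t,j}$. By (5), (6), and the Gibbs variational inequality, every $P\in\mathcal Q$ satisfies

$$\begin{aligned}F_{t+1}(P)&\le F_t(Q_t)+\frac{2D}T+\sum_j\Big(\mathbb E_{P^j}d_{t,j}-\beta_{t,j}\operatorname{KL}(P^j\|Q_t^j)\Big)\\&\le\max_{\mathcal Q}F_t+\frac{2D}T+\mathbb E_{Q_t}g_t+\sum_j\delta_{t,j}.\end{aligned}$$

Also $F_1\le0$ and $F_{T+1}(Q_x)\ge\sum_tg_t(x)-D-\sum_j\beta_{T+1,j}H_j$. After summing over $t$, it remains to show that $\beta_{T+1,j}H_j+\sum_t\delta_{t,j}\le R_j$.

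On an uncoupled level, $d_{t,j}$ is a sum of independent terms under $Q_t^j$. The term of good $k$ equals $w_{t,k}$ with probability $p_k=Q_t(x_k^{(j-1)}<\lambda_{t,k}\le x_k^{(j)})$, and is zero otherwise. By (2), $\sum_k|w_{t,k}|p_k\le D$, and $|w_{t,k}|\le D\le\beta_{t,j}$ whenever $p_k>0$. Using $e^u\le1+u+u^2$ for $|u|\le1$, good $k$ contributes at most $w_{t,k}^2p_k/\beta_{t,j}$ to $\delta_{t,j}$. By Hoeffding's lemma, it also contributes at most $w_{t,k}^2/(8\beta_{t,j})$.

*(T1).* Since $H_j\ge1$ and $s_{t,j}\le D^2$, we have $\beta_{t,j}^2\ge S_{t,j}/H_j$. Hence, with $0/0=0$,

$$\sum_t\delta_{t,j}\le\sqrt{H_j}\sum_t\frac{s_{t,j}}{\sqrt{S_{t,j}}}\le2\sqrt{H_jS_{T,j}}.$$

Moreover, $\beta_{T+1,j}H_j\le DH_j+\sqrt{H_jS_{T,j}}$.

*(T2).* Here $d_{t,1}=g_t$, and $Q_t^1$ is supported on $\mathcal F$. Hoeffding's lemma gives $\delta_{t,1}\le D^2/(8\beta_{t,1})$. Substituting the temperature gives the claim.

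*(T3).* Only goods with $\lambda_{t,k}\le B/m$ can have $p_k>0$. Among them, take the $m$ with the largest $|w_{t,k}|$, or all of them if there are fewer. One feasible bid clears these goods, so their absolute spreads sum to at most $D$. Their total contribution is at most $D^2/(8\beta_{t,j})$.

Every other good with $p_k>0$ has $|w_{t,k}|\le D/m$. These goods contribute at most $(D/m)\sum_k|w_{t,k}|p_k/\beta_{t,j}$. Thus $\delta_{t,j}\le(1/8+1/m)D^2/\beta_{t,j}$, and substituting the temperature gives the claim. ∎

**Entropy bounds.** We check that the constants $H_j$ are valid. The entropy of $Q^j$ is at most the sum of its marginal entropies. A nonnegative integer variable $Z$ satisfies

$$\operatorname{Ent}(Z)\le\frac{\mathbb EZ}{N_j}+\log\sum_{i\ge0}e^{-i/N_j}\le\frac{\mathbb EZ}{N_j}+\log(1+N_j).$$

For the uniform learner, apply this to $Z_k=KN_jx_k^{(j)}/B$, whose sum is at most $KN_j$. This gives $H_j$. Taking $Q$ uniform also shows that $\log|\mathcal X|\le H_J$. Since $\log N_j$ doubles until the last level, $\sum_jH_j\le CK\log\alpha$.

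For the sample learner and $j\ge2$, we have $|\mathcal D_{k,j}|\le1+N_j$. At level 1, $\operatorname{Ent}(x_k^{(1)})\le\log2+Q(x_k^{(1)}>0)\log N$, and at most $m$ entries are positive. This gives $H_1$. Note that $H_1\le CK$, and that $\sum_jH_j\le CK\log T$ if $n_0<T$.

**Combining the learners.** In each period, the learners' payoffs $\mathbb E_{Q_t}g_t$ lie in an interval of length $D$. By Hoeffding's lemma, the logarithm of the total weight grows by at most $\bar g_t/(D\sqrt T)+1/(8T)$, where $\bar g_t$ is their weighted average. The total initial weight is at most one. For a learner with initial weight $\varpi$, it follows that

$$\sum_t\mathbb E_{Q_t}g_t-\sum_t\bar g_t\le D\sqrt T\big(\log(1/\varpi)+1/8\big).\tag{10}$$

Conditional independence gives $\mathbb E\bar g_t=\mathbb Eg_t(x_t)$. It therefore suffices to analyze one learner in each model.

Each proposal is determined by $I_{t-1}$. By (2) and a union bound,

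$$\mathbb E(s_{t,j}\mid I_{t-1})\le D^2\max_{x\in\mathcal X}\sum_k\Pr\big(x_k^{(j-1)}<\lambda_{t,k}\le x_k^{(j)}\mid I_{t-1}\big).\tag{11}$$

We will also use that, for $N\ge2$ and $c\in\{1,2\}$,

$$\sum_{i\ge0}\sqrt{\frac{\log^c(N^{2^i})}{N^{2^i}}}\le C\sqrt{\frac{\log^cN}N}.\tag{12}$$

Indeed, term $i$ is at most $2^i2^{-(2^i-1)/2}$ times the first term.

**Model (L).** Use $U(\alpha_0,\alpha_0)$. It has one level, with $H_1\le K(\frac12\log T+3)$. Rounding a fixed $x$ down loses at most $LK^{1/p}B/(K\alpha_0)$ per period in expectation. Lemma 1 and (10) give (7).

**Model (S).** Write $\rho=MB$. Use $U(N,\alpha_1)$ with $A\log A\le N<2A\log A$. This learner is present because $2A\log A\le\sqrt T\log T\le T$. Its cost in (10) is at most $CD\sqrt T\log\log A$. Its first level has

$$R_1\le D\sqrt{\tfrac12KT(\log A+\log\log A+C)}\le D\sqrt{\tfrac12KT\log A}+CD\sqrt{KT}.$$

For $j\ge2$, (11) gives $\mathbb ES_{T,j}\le D^2T\rho/N_{j-1}$, and we have $H_j\le CK\log N_{j-1}$. By Jensen's inequality and (12),

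$$\sum_{j\ge2}\mathbb ER_j\le CDK\log T+CD\sqrt{KT}\sqrt{\frac{\rho\log N}N}\le CD\big(K\log T+\sqrt{KT}\big).$$

It remains to pass from $\mathcal X$ to $\mathcal F$. For $y\in\mathcal X$, let $Y_t(y)$ indicate that $y_k<\lambda_{t,k}\le\min\{y_k+B/(K\alpha_1),B\}$ for some $k$. Then $g_t(x)-g_t(x^{(J)})\le DY_t(x^{(J)})$ for every $x\in\mathcal F$. Also $\mathbb E(Y_t(y)\mid I_{t-1})\le\rho/\alpha_1$, so $\mathbb E\exp(\sum_tY_t(y))\le\exp(2T\rho/\alpha_1)$. Summing over $y$ and applying Jensen's inequality,

$$\mathbb E\max_{y\in\mathcal X}\sum_tY_t(y)\le\log|\mathcal X|+2T\rho/\alpha_1\le CK\log T+2\sqrt T.$$

Lemma 1 and (10) hold for every price sequence. This proves (8) with the supremum inside the expectation, and hence also for (3).

**Model (I).** Use the sample learner. Its first $n_0$ periods cost at most $Dn_0\le2D\sqrt{KT}$, so we may assume $n_0<T$.

For each $k$, the sequence $(\lambda_{t,k})_t$ is i.i.d. Fix $x\in\mathcal F$ and $t>n_0$. If $x_k^{(J)}<\lambda_{t,k}\le x_k$, then $\lambda_{t,k}$ is the unique largest value not exceeding $x_k$ among $\lambda_{1,k},\dots,\lambda_{n_0,k},\lambda_{t,k}$. By exchangeability, this has probability at most $1/(n_0+1)$. Rounding $x$ therefore costs at most $DTK/(n_0+1)\le D\sqrt{KT}$ in expectation.

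Since $H_1\le CK$, we have $R_1\le CD(K+\sqrt{KT})$. The choices of $m$ and $N$ give $(1/2+4/m)\log(1+N)\le\frac12\log A+\log\log A+C$. Hence

$$R_2\le D\sqrt{\tfrac12KT\log A}+CD\big(\sqrt{KT}+K\log T\big).$$

For $j\ge3$, put $n=N_{j-1}$. The interval $(x_k^{(j-1)},x_k^{(j)}]$ contains none of the first $n$ clearing prices of good $k$. Represent these prices as quantiles of $n$ independent uniform points in $[0,1]$. The $\nu_k$-mass of every such interval is then at most the largest of the $n+1$ spacings between those points. Each spacing exceeds $u$ with probability $(1-u)^n$, so the largest has mean at most

$$\int_0^\infty\min\{1,(n+1)e^{-nu}\}\,du=\frac{1+\log(n+1)}n.$$

By (11), $\mathbb ES_{T,j}\le CD^2TK(\log n)/n$. Since $H_j\le CK\log n$, Jensen's inequality and (12) give

$$\sum_{j\ge3}\mathbb ER_j\le CDK\log T+CD\sqrt{KT}\sqrt{\frac{K\log^2N}N}\le CD\big(K\log T+\sqrt{KT}\big).$$

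Together with Lemma 1 and (10), this proves (8). ∎

## C Proof of Theorem 2

Fix $h,\epsilon,\kappa\in(0,1]$. We define a market for each $\theta\in[0,1]^K$. It keeps a probability density $f_{t,k}$ supported on $[0,1]$ for each good, starting from the uniform density. Let $\bar\theta_{t,k}$ be the smallest median of $f_{t,k}$. Put $\sigma_{t,k}(u)=1$ for $u>\bar\theta_{t,k}$, and $\sigma_{t,k}(u)=-1$ otherwise.

In each period at most one good is *active*, and each good is active with conditional probability $\kappa/K$. Inactive goods have zero spread and keep their densities. If good $k$ is active, then $K\lambda_{t,k}/B$ is uniform on the *window* $(\bar\theta_{t,k},\bar\theta_{t,k}+h]$. Its spread is $D\xi_t$, where $\xi_t\in\{-1,1\}$ is drawn afterwards with mean $\epsilon\sigma_{t,k}(\theta_k)$. Its density becomes

$$f_{t+1,k}(u)=f_{t,k}(u)\big(1+\epsilon\xi_t\sigma_{t,k}(u)\big).$$

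This integrates to one because $\bar\theta_{t,k}$ is a median. The densities are functions of past prices, and the payoff range in each period is at most $D$.

We use two ways of selecting the active good.

- *Direct selection.* Draw the active good, if any, with the stated probabilities. Give every other good the clearing price $3B$. Then (S) holds with $M=\kappa/(hB)$.
- *Selection by price.* Draw all clearing prices independently and uniformly from $(0,2B/K]$. Choose the active good uniformly among those whose scaled price lies in its window, if there are any. Then (I) holds, and $\kappa=1-(1-h/2)^K$.

In both cases, $r_t$ is Lipschitz in the 1-norm with constant $D\epsilon\kappa/(hB)$.

**Lemma 2.** *For $s\in(0,1]$, let $c_s(\epsilon)=\frac12\big((1+\epsilon)^{1+s}+(1-\epsilon)^{1+s}\big)-1$. For every policy there is a $\theta$ with*

$$\mathcal R_T\ge DT\kappa\epsilon\left[\frac12-\Big(h^se^{T\kappa c_s(\epsilon)/K}\Big)^{1/(1+s)}\right].$$

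*Proof.* Draw $\theta$ uniformly, and take all expectations under the resulting mixture. Given the past, the laws of the bid, the clearing prices, and the active good do not involve $\theta$. By Bayes' rule, the density of $\theta$ given $I_{t-1}$ is $\prod_kf_{t,k}(\theta_k)$. Given also the bid, the clearing prices, and the active good $k$, the mean of $\xi_t$ is $\epsilon\int\sigma_{t,k}f_{t,k}=0$. Hence $\mathbb Eg_t(x_t)=0$.

Now consider the feasible bid $B\theta/K$. Whenever it clears the active good $k$, we have $\theta_k>\bar\theta_{t,k}$, so the mean spread is $D\epsilon$. It always clears that good when $\theta_k\ge\bar\theta_{t,k}+h$. Thus

$$\mathbb Eg_t(B\theta/K)\ge\frac{D\kappa\epsilon}K\sum_k\left(\frac12-\mathbb E\int_{\bar\theta_{t,k}}^{\bar\theta_{t,k}+h}f_{t,k}\right).$$

Under the mixture, $\xi_t$ is a fair sign given the past and the active good. Therefore

$$\mathbb E\int f_{t,k}^{1+s}=\big(1+\kappa c_s(\epsilon)/K\big)^{t-1}\le e^{T\kappa c_s(\epsilon)/K}.$$

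By the inequalities of Hölder and Jensen, the expected mass of the window is at most $(h^s\,\mathbb E\int f_{t,k}^{1+s})^{1/(1+s)}$. Summing over $t$ proves the bound on average over $\theta$, and hence for some $\theta$. ∎

Fix a small $s>0$ and choose

$$\epsilon^2=\frac{2K\log(1/h)}{(1+3s)T}.$$

For each choice of $h$ below, $\epsilon\to0$ as $T\to\infty$. Since $c_s(\epsilon)=\frac12s(1+s)\epsilon^2+O(\epsilon^4)$, we have $c_s(\epsilon)\le\frac12s(1+2s)\epsilon^2$ for large $T$. Then $h^se^{T\kappa c_s(\epsilon)/K}\le h^{s^2/(1+3s)}$. As $(1+s)(1+3s)\le8$, Lemma 2 gives

$$\mathcal R_T\ge\frac{\kappa\,(1-2h^{s^2/8})}{\sqrt{1+3s}}\;D\sqrt{\tfrac12KT\log(1/h)}.\tag{13}$$

- For (L), use direct selection with $\kappa=1$ and $h=(\log T)/\sqrt T$. Then $\log(1/h)\sim\frac12\log T$.
- For (S), use direct selection with $\kappa=1$ and $h=1/(MB)$. Then $\log(1/h)\sim\log A$ as $A\to\infty$.
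- For (I), use selection by price with $h=(\log K)/K$. Then $\kappa\ge1-K^{-1/2}$, and $\log(1/h)\sim\log A$ as $A\to\infty$.

In all three cases, $D\epsilon\kappa/(hB)\to0$ as $T\to\infty$. So (L) holds for large $T$, whatever $L>0$ and $p$ are. Choosing $s$ small, then $A_0$ large, and then $T$ large in (13) proves the theorem. ∎

## D Proof of Theorem 3

Write $\tau=T/K$, $\rho=MB$, and $z=\min\{\rho,\ell^2\tau\}$. Under (L) and (S), $\Lambda=\log(1+z)$. The identity $z/\Lambda=\int_0^1e^{u\Lambda}du$ gives

$$e^{\Lambda/2}\le z/\Lambda\le e^\Lambda.\tag{14}$$

Since $c_1(\epsilon)=\epsilon^2$, Lemma 2 with $s=1$ shows that

$$\tau\kappa\epsilon^2\le\log\frac1{16h}\quad\text{implies}\quad\mathcal R_T\ge\frac{DT\kappa\epsilon}4\ \text{ for some }\theta.\tag{15}$$

**Lower bound under (L) and (S).** Put $\bar\rho=\min\{1,\rho\}$ and $y=\sqrt{z/\Lambda}\ge1$. Use direct selection with

$$h=\frac1{32y},\qquad\kappa=\frac{\bar\rho}{64},\qquad\epsilon=\frac{\min\{1,\sqrt{\Lambda/\tau}\}}{\bar\rho}.$$

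We have $\epsilon\le1$ because $\sqrt{\Lambda/\tau}\le\sqrt{z/\tau}\le\ell\le\rho$. By (14), $\kappa/h=\bar\rho y/2\le\bar\rho\sqrt{1+\rho}/2\le\rho$, so (S) holds. Also $\epsilon\kappa/h\le\sqrt{z/\tau}\le\ell$. Together with $\|x\|_1\le K^{1-1/p}\|x\|_p$, this gives (L).

Finally, $\tau\kappa\epsilon^2\le\Lambda/(64\bar\rho)$. If $\rho\le1$, this is at most $1/64$. If $\rho>1$, it is at most $\log y$, by (14). In both cases it is at most $\log(2y)=\log(1/(16h))$. Thus (15) gives regret at least $\frac1{256}D\min\{T,\sqrt{KT\Lambda}\}$.

**Upper bound under (L) and (S).** Draw bids from $U(2,\alpha)$, modified so that level 1 is also uncoupled and uses (T1). Put $N_0=1$. By (11) and $\|x\|_1\le B$, we have $\mathbb ES_{T,j}\le D^2T\min\{1,\rho/N_{j-1}\}$ for all $j\ge1$. Also $H_j\le CK2^j$. We claim that

$$\sum_{j=1}^J\sqrt{2^j\min\{1,\rho/N_{j-1}\}}\le C\sqrt{\min\{\log\alpha,\ \log(1+\rho)\}}.$$

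The bound in $\alpha$ follows from $2^J\le C\log\alpha$. If $\rho\le2$, the sum is at most $C\sqrt\rho$. If $\rho>2$, the terms with $N_{j-1}\le\rho^2$ sum to at most $C\sqrt{\log\rho}$. Each other term is at most $2^{j/2}N_{j-1}^{-1/4}$, and these sum to at most $C$. This proves the claim.

Under (S), $r_t$ is $DM$-Lipschitz in the 1-norm. Rounding a fixed bid therefore loses at most $D\ell/\alpha$ per period in expectation. Lemma 1 gives

$$\frac{\mathcal R_T}{DK}\le\frac{\tau\ell}\alpha+C\log\alpha+C\sqrt{\tau\min\{\log\alpha,\ \log(1+\rho)\}}.\tag{16}$$

If $\Lambda>\tau$, the trivial bound $DT$ suffices. Otherwise put $v=\sqrt{\tau\Lambda}\ge\Lambda$; we need $\mathcal R_T^*\le CDKv$. Let $a=\ell\sqrt{\tau/\Lambda}\ge1$, and let $\alpha$ be the power of two in $[2a,4a)$. The first term of (16) is then at most $v/2$. There are three cases.

1. If $z=\rho$, then $\log(1+\rho)=\Lambda$. By (14), $a\le v\rho/\Lambda\le ve^v$, so $\log\alpha\le5v$. The right side of (16) is at most $Cv$.
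2. If $z=\ell^2\tau\ge1$, then $a^2=z/\Lambda\le e^\Lambda$ and $\Lambda\ge\log2$. Hence $\log\alpha\le3\Lambda$, and the right side of (16) is again at most $Cv$.
3. If $z=\ell^2\tau<1$, then $p=1$ by hypothesis. Always bidding zero has regret at most $DT\ell=DK\sqrt{\tau z}\le CDKv$.

**Model (I).** Use selection by price with $h=1/(32K)$ and $\epsilon=\min\{1,\sqrt{\log(2K)/\tau}\}$. Then $\kappa\ge1-e^{-1/64}\ge1/65$, and $\tau\kappa\epsilon^2\le\log(2K)=\log(1/(16h))$. The lower bound follows from (15).

For the upper bound, combine (8) with $\mathcal R_T\le DT$. Every term of (8) other than $CDK\log T$ is at most $CD\sqrt{KT\log(2K)}$. For that term, $\log\tau\le\sqrt\tau$ gives

$$\min\{T,K\log T\}\le\min\{T,K\log K\}+\sqrt{KT}\le\sqrt{KT\log K}+\sqrt{KT}.$$

This proves (9) with $\Lambda=\log(2K)$. ∎
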